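# A Complexity Trichotomy for the Cost Functions of Configurable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the cost of changing the world governs the complexity of *configurable Markov decision processes*. We consider the simplest local parameterization: each of $k$ parameters controls a single transition, like a door that can be partly opened, and is paid for through a smooth cost function. Without costs, the problem reduces to an ordinary MDP. We show that an explicit criterion divides all cost functions into three classes. In the first, the problem is solvable in polynomial time. In the second, it suffices to solve $2^k$ MDPs. In the third, which contains the linear and quadratic costs, the problem is NP-hard with *one* door, and for fixed $k$ accuracy $\varepsilon$ is reached by solving $O(\varepsilon^{-k/2})$ MDPs, whatever the horizon and the rewards. Under the Strong Exponential Time Hypothesis, neither the base $2$ nor the exponent $k/2$ can be improved. We also prove that, for linear or quadratic costs, finding a point where the gradient method stops takes polynomial time with one door and is PLS-complete with two.

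## 1 Introduction

An agent that can ask for its environment to be modified faces two decisions: which world to request, and how to act in it. Configurable Markov decision processes model both at once (Metelli, Mutti, and Restelli 2018; Silva, Melo, and Veloso 2018). In their general form, one maximizes the optimal value of a world minus the cost of bringing that world about.

Silva et al. (2019) proved this problem NP-hard, justified a gradient method for it, and compared ways of parameterizing the world. Their reduction has no cost and uses many parameters, each shared among many states. Their running example is quite different: a robot in a corridor has one door, which can be opened to any degree. When parameters are unshared and free of charge, the problem is easy (Givan, Leach, and Dean 2000). The basic modeling case was thus left unresolved. If there are a few independent changes and each has a price, can we do better than trying all combinations? Can we at least find a local optimum efficiently?

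We answer both questions. Let $\gamma$ be the discount factor and let $c(\theta)$ be the cost of opening a door to degree $\theta\in[0,1]$, normalized so that $c(0)=0\le c(1)$. The complexity depends on whether

$$c(\theta)\ \ge\ c(1)\,\frac{\theta}{1-\gamma+\gamma\theta}\qquad\text{for all }\theta\in[0,1]. \tag{1}$$

The table gives the classification for $k$ doors. Running times omit polynomial factors, and their optimality assumes the Strong Exponential Time Hypothesis (SETH).

| Cost | Condition | Algorithm | Lower bound |
|---|---|---|---|
| free | (1) holds, $c(1)=0$ | one MDP | |
| all-or-nothing | (1) holds, $c(1)>0$ | $2^k$ MDPs | no $2^{(1-\eta)k}$ time |
| gradual | (1) fails | $O(\varepsilon^{-k/2})$ MDPs for fixed $k$ | NP-hard for $k=1$; no $\varepsilon^{-k/2+\eta}$ time for any $k$ |

Section 3 proves the lower bound for gradual costs. It shows that a small MDP can cancel the cost function to very high precision, leaving an objective of our own design. Section 4 uses the same tool to show that local optimization is PLS-complete with two doors. Section 5 gives the algorithms and completes the classification.

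## 2 Preliminaries

This section fixes notation and defines the problem and the three classes of costs.

### Markov Decision Processes

We write an MDP as $(\mathcal X,\mathcal A,P,r,\gamma,\mu_0)$. A stationary policy $\pi$ has value vector $V^\pi=(\mathbf I-\gamma\mathbf P^\pi)^{-1}r^\pi$ and expected value $J^\pi=\mu_0V^\pi$. It is *optimal* if it maximizes $V^\pi$ at every state. All input numbers are rationals written in binary. A deterministic optimal policy can be found in polynomial time by linear programming (Puterman 2014).

### Configurable MDPs

We use the local parameterization of Silva et al. (2019, Section 5). A *door* consists of a state-action pair $(x,a)$, two states $y\ne z$, and a mass $\xi\in(0,1]$. Its parameter $\theta_i\in[0,1]$ sets

$$P_\theta(y\mid x,a)=\xi\theta_i,\qquad P_\theta(z\mid x,a)=\xi(1-\theta_i).$$

An instance is an MDP with $k$ doors at distinct state-action pairs. With $J(\theta)=\max_\pi J^\pi(\theta)$, define

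$$F(\theta)=J(\theta)-\sum_{i=1}^k c(\theta_i),\qquad F^\pi(\theta)=J^\pi(\theta)-\sum_{i=1}^k c(\theta_i).$$

**Problem 1.** *Given an instance and $\varepsilon>0$, find $\theta\in[0,1]^k$ with $F(\theta)\ge\max F-\varepsilon$.*

The associated decision problem asks whether $\max F$ reaches a given threshold.

Throughout, we fix a rational $\gamma\in(0,1)$ and a function $c\in C^\infty[0,1]$ that can be evaluated to $m$ bits at rational points in polynomial time. Exchanging $y$ with $z$ and subtracting a constant if necessary, we assume $c(0)=0\le c(1)$. We call $c$ *free*, *all-or-nothing*, or *gradual* according to the table above.

It is convenient to change coordinates. Let

$$\omega(\theta)=\frac{\theta}{1-\gamma+\gamma\theta},\qquad h(u)=c\big(\omega^{-1}(u)\big)=c\Big(\frac{(1-\gamma)u}{1-\gamma u}\Big).$$

The map $\omega$ is an increasing bijection of $[0,1]$, and we apply it to vectors coordinatewise. The cost is gradual exactly when $h$ dips below its chord somewhere.

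SETH (Impagliazzo and Paturi 2001) states that for every $\eta>0$ there is an $r$ such that $r$-SAT on $n$ variables has no $O(2^{(1-\eta)n})$-time algorithm. PLS is the class of polynomial local search problems (Johnson, Papadimitriou, and Yannakakis 1988).

## 3 Hardness

We prove the lower bound for gradual costs in three steps. We first regard MDPs as programs, then use such programs to cancel the cost, and finally encode satisfiability in what remains.

### MDPs as Programs

A *program* in variables $u_1,\dots,u_k$ is a sequence of lines. Each line is one of the following: a variable; a rational constant; the maximum of two earlier lines; or a combination $\alpha f+\beta g$ of two earlier lines with rational $\alpha,\beta\ge0$. The program computes its last line, which is a convex function on $\mathbb R^k$.

**Lemma 1.** *From a program $G$ one can construct in polynomial time an instance with $k$ doors and two actions such that $J=G\circ\omega$. If $\pi$ is a deterministic optimal policy at $\theta$, then $J^\pi=\ell\circ\omega$ for an affine function $\ell\le G$ that equals $G$ at $\omega(\theta)$. If the last lines of $G$ take the maximum of programs $G_0,G_1,G_2$, then $\ell\le G_j$ for some $j$.*

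*Proof.* Let the lines be $g_1,\dots,g_s$. Choose an integer $\kappa$ such that $\kappa\gamma/2$ is at least $1$ and at least every coefficient $\alpha,\beta$. Put $R=\kappa^s/\gamma^2$.

Create an absorbing goal with reward $0$, and a state $x_i$ for each variable. The first action at $x_i$ is the door. It has reward $-R(1-\gamma)$, reaches the goal with probability $\theta_i$, and otherwise stays at $x_i$. Repeating it has value

$$\frac{-R(1-\gamma)}{1-\gamma+\gamma\theta_i}=R\big(\gamma\,\omega(\theta_i)-1\big)\ge -R.$$

The second action goes to the goal with reward $-2R$, and is never optimal.

Now create one state for each line $j$. Unspecified rewards are zero, and unspecified probability goes to the goal.

- If $g_j$ is a constant $b$, the reward is $\kappa^{s-j}b$.
- If $g_j=u_i$, the reward is $\gamma R\kappa^{-j}$, and we move to $x_i$ with probability $\kappa^{-j}$.
- If $g_j=\alpha g_p+\beta g_q$, we move to $p$ and $q$ with probabilities $\alpha\kappa^{p-j}/\gamma$ and $\beta\kappa^{q-j}/\gamma$. Each is at most $1/2$.
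- If $g_j=\max(g_p,g_q)$, one action moves to $p$ with probability $\kappa^{p-j}/\gamma$, and the other moves to $q$ with probability $\kappa^{q-j}/\gamma$.

In the first three cases the two actions coincide. By induction, state $j$ has optimal value $\kappa^{s-j}g_j(\omega(\theta))$. We start at state $s$.

A deterministic optimal policy selects a maximizing argument of every maximum. Replacing each maximum by the selected argument gives $\ell$. □

The next lemma lets a short program maximize over exponentially many alternatives. For $q\ge0$ define

$$S_m(a,b;q)=\max_{\lambda\in[0,1]\cap2^{-m}\mathbb Z}\big[\lambda a+(1-\lambda)b+\lambda(1-\lambda)q\big].$$

Let $S_\infty$ be the maximum over all $\lambda\in[0,1]$. It is attained at an endpoint or a critical point, so $S_\infty-4^{-m}q\le S_m\le S_\infty$.

**Lemma 2.** *Let $E_0=b$, $O_0=a$, and*

$$E_{j+1}=\max(E_j,O_j),\qquad O_{j+1}=\tfrac12(E_j+O_j)+4^{-j-1}q.$$

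*If $q\ge0$, then $S_m(a,b;q)=\max(E_m,O_m)$.*

*Proof.* Let $f(\lambda)$ be the concave quadratic being maximized. We claim that $E_j$ and $O_j$ are its maxima over the even and odd multiples of $2^{-j}$ in $[0,1]$, respectively. The base case and the step for $E_{j+1}$ are immediate.

The odd multiples of $2^{-j-1}$ are the midpoints of adjacent multiples $\lambda,\lambda'$ of $2^{-j}$. At such a midpoint, $f$ equals $\frac12(f(\lambda)+f(\lambda'))+4^{-j-1}q$. Every adjacent pair has one even and one odd member. By concavity, the two largest values on the grid are attained at an adjacent pair, so they are $E_j$ and $O_j$. This gives the step for $O_{j+1}$. □

From now on $S_m$ denotes this recurrence. Put

$$\psi(t)=S_m(2t-1,0;1)=\max_{\lambda\in[0,1]\cap2^{-m}\mathbb Z}(2\lambda t-\lambda^2).$$

This program is $2$-Lipschitz and satisfies $0\le\psi(t)\le\min(t^2,2|t|)$ on $\mathbb R$. It equals $0$ for $t\le0$, equals $2t-1$ for $t\ge1$, and is within $4^{-m}$ of $t^2$ on $[0,1]$.

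We also need a limited amount of subtraction. A *signed program* is a program whose inputs are $t_i$, $-t_i$ and $-\psi(t_i)$. Its *weight* is the number obtained by running it with every input set to $1$ and every constant line set to $0$.

**Lemma 3.**

*(i) A signed program $g$ of weight $w$ is $2w$-Lipschitz in the maximum norm. A program for $g+w\sum_i(t_i+\psi(t_i))$ in the variables $t_i$ can be constructed in polynomial time.*

*(ii) For every fixed $j\ge 0$ and either sign, one can construct in time $\mathrm{poly}(m)$ a signed program $M_j^\pm(t)$ of weight $O(1)$ that is within $O(4^{-m})$ of $\pm t^j$ on $[0,1]$.*

*Proof.* (i) The Lipschitz bound follows by induction on lines. Let $\Omega=\sum_i(t_i+\psi(t_i))$. We compute $f+w_f\Omega$ for every line $f$, where $w_f$ is its weight. For a negative input, the input cancels one term of $\Omega$. Positive inputs, constants and nonnegative combinations are immediate. For a maximum, let $w=\max(w_f,w_g)$, add the missing multiple of $\Omega$ to each argument, and use

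$$\max(f,g)+w\Omega=\max(f+w\Omega,\ g+w\Omega).$$

The weights have polynomial length, because a path through the program uses each coefficient at most once.

(ii) For $j\le2$ use $\pm1$, $\pm t$ and $\pm\psi$. For $j\ge3$, let $q=1\pm t^{j-2}$ and $a=(2t-1)q$. On $[0,1]$ we have $q\ge0$ and

$$S_\infty(a,0;q)=q\max_{\lambda\in[0,1]}(2\lambda t-\lambda^2)=t^2\pm t^j.$$

Both $a$ and $q$ have degree less than $j$. By induction, they have signed approximations $\tilde a,\tilde q$ with weight $O(1)$ and error $O(4^{-m})$. Take

$$M_j^\pm=S_m\big(\tilde a,0;\max(\tilde q,0)\big)-\psi.$$

Its error is $O(4^{-m})$. Since $\sum_{i\ge0}4^{-i-1}=1/3$, its weight is at most $w_{\tilde a}+w_{\tilde q}/3+1$, independently of $m$. □

### Cancelling the Cost

We now describe the objectives that we can produce. A *landscape* on $\mathbb R^k$ is a sequence of lines, each of one of the following forms, with all numbers rational:

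- a constant, or a parabola $-(t_i-x)^2$ with center $x\in[0,1]$;
- the maximum of two earlier lines;
- a convex combination of two earlier lines, plus a constant;
- $S_\infty(f,g;q)$, for earlier lines $f,g$ and a constant $q\ge0$.

By Lemma 2, a landscape may also use $S_m(f,g;q)$, at the price of $O(m)$ lines.

**Lemma 4.** *Let $c$ be gradual, and fix integers $k,D\ge1$. There are rational constants $u_0\in(0,1)$ and $\sigma,K>0$, with $h''(u_0)>0$, for which the following holds. Given a landscape $\Phi$ and a rational $0<\rho\le1/K$, one can construct a program $G$ in polynomial time such that, writing $u_i=u_0+\rho t_i$ and*

$$G(u)-\sum_i h(u_i)=\sigma\rho^2\big(\Phi(t)+\operatorname{err}(t)\big),$$

*we have:*

*(a) $|\operatorname{err}(t)|\le K\rho^D$ for $t\in[0,1]^k$;*

*(b) $\operatorname{err}(t)\le K\rho$ whenever $u\in[0,1]^k$;*

*(c) every coordinate of every subgradient of $G$ lies in $[\,h'(u_0)-K\rho^2,\ h'(u_0+\rho)+K\rho^2\,]$.*

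*Proof.* Implied constants depend only on $c,\gamma,k,D$. By enlarging $K$, we may assume that $\rho$ is smaller than any such constant.

*The base point.* The function $h$ dips below its chord, whose slope is $c(1)\ge0$. Hence, for all $s$ in a small open interval to the right of $c(1)$, the minimum of $h(u)-su$ is attained only in $(0,1)$. The minimizer is unique for all but countably many $s$, since the intervals spanned by the minimizers for different $s$ have disjoint interiors. By Sard's theorem, almost every $s$ is a regular value of $h'$. Choose $s$ with both properties. Its minimizer $u^*$ satisfies $h'(u^*)=s>0$ and $h''(u^*)>0$.

The quotient

$$\frac{h(u)-h(v)-h'(v)(u-v)}{(u-v)^2}$$

extends continuously to $[0,1]^2$ and is positive on $[0,1]\times\{u^*\}$. So there are $\alpha>0$ and a rational $u_0$ near $u^*$ such that $h'(u_0)>0$ and the quotient is at least $\alpha$ on $[0,1]\times\{u_0\}$.

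Write $h_j=h^{(j)}(u_0)/j!$. Then $h_1>0$, $h_2\ge\alpha$, and

$$Q(t):=\frac{h(u_0+\rho t)-h_0-h_1\rho t}{\rho^2}\ \ge\ \alpha t^2 \tag{2}$$

whenever $u_0+\rho t\in[0,1]$. Fix a rational $0<\sigma\le\alpha/4$.

*The program.* Choose $m$, polynomially bounded, with $4^{-m}(1+\sum q)\le\rho^D$, where the sum ranges over the $S_\infty$ lines of $\Phi$. Replace each $S_\infty$ by $S_m$, and each parabola by $2xt_i-x^2-\psi(t_i)$. This gives a signed program $\tilde\Phi$ of weight at most $3$. The landscape operations are monotone and commute with adding a common number to both arguments. Therefore, on all of $\mathbb R^k$,

$$\Phi-\rho^D\ \le\ \tilde\Phi\ \le\ \Phi+\sum_i\big(t_i^2-\psi(t_i)\big). \tag{3}$$

Let

$$H(t)=\sum_{j=3}^{D+1}|h_j|\,\rho^{j-2}M_j^{\operatorname{sign}h_j}(t).$$

This has weight $O(\rho)$, and $|H(t)|=O(\rho)(1+|t|)$. Define

$$G=\sum_i\big[h_0+h_1\rho t_i+h_2\rho^2\psi(t_i)\big]+\rho^2\Big[\sigma\tilde\Phi(t)+\sum_iH(t_i)\Big].$$

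The last bracket has weight at most $3\sigma+O(\rho)\le h_2\le h_1/\rho$. By Lemma 3(i), $G$ is a program in $t$, and hence in $u$.

In this construction each $h_j$ is replaced by a rational within $\rho^{D+2}$, computed by finite differences. Since $|\rho t_i|\le1$ for $u\in[0,1]^k$, this adds only $O(\rho^D)$ to the error estimates below and $O(\rho^2)$ to the slope estimates. We suppress it from the notation.

*The estimates.* By construction,

$$\sigma\operatorname{err}=\sigma(\tilde\Phi-\Phi)+\sum_i\big[h_2\psi(t_i)+H(t_i)-Q(t_i)\big].$$

Part (a) follows from (3), Lemma 3(ii), and Taylor's theorem.

For (b), inequality (3) gives

$$\sigma\operatorname{err}\le\sum_i\big[\sigma t_i^2+(h_2-\sigma)\psi(t_i)+H(t_i)-Q(t_i)\big].$$

By (2) and $\psi(t)\le2|t|$, a summand is negative once $|t_i|$ exceeds a constant. Below that constant, $Q(t_i)=h_2t_i^2+O(\rho)$ and $\psi(t_i)\le t_i^2$, so the summand is at most $O(\rho)$.

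For (c), each replaced parabola is nonincreasing in $t_i$ for $t_i\ge1$ and nondecreasing for $t_i\le0$, because its center lies in $[0,1]$. The same therefore holds for $\tilde\Phi$. So the slope of $G$ in $u_i$ is at most $h_1+2h_2\rho+O(\rho^2)$ when $t_i>1$, and at least $h_1-O(\rho^2)$ when $t_i<0$. Convexity extends both bounds to every point. Finally, $h'(u_0+\rho)=h_1+2h_2\rho+O(\rho^2)$. □

### Computational Complexity

It remains to make a landscape read the binary digits of its argument. For the exponent $k/2$, it is essential that a wrong digit costs a constant times the square of the grid spacing.

Let $N=2^n\ge2$ and use the coordinates $z_i=4Nt_i-N$. A *scaled landscape* is a landscape in $z$ whose centers may lie anywhere in $[-N,3N]$. Dividing it by $16N^2$ gives a landscape in $t$.

**Lemma 5.** *Let $I=[x,x+w]+\{0,L,2L,\dots,2^pL\}\subseteq[-N,3N]$, where $w\ge0$ and $L\ge2w+\frac12$. There is a scaled landscape $U_I$ in one variable, with $O(p+1)$ lines, such that*

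$$-\operatorname{dist}(z,I)^2\ \le\ U_I(z)\ \le\ -\min\big(\operatorname{dist}(z,I),\tfrac18\big)^2.$$

*Proof.* Write $f_y(z)=-(z-y)^2$. We have

$$\lambda f_y+(1-\lambda)f_{y'}+\lambda(1-\lambda)q=f_{\lambda y+(1-\lambda)y'}-\lambda(1-\lambda)\big((y-y')^2-q\big). \tag{4}$$

Let $X=\{x,x+L,\dots,x+2^pL\}$. By (4),

$$\max_{y\in X}f_y=S_p\big(f_x,f_{x+2^pL};(2^pL)^2\big),$$

and similarly for $X+w$. Set

$$U_I=S_\infty\Big(\max_{y\in X}f_y,\ \max_{y'\in X+w}f_{y'};\ w^2\Big).$$

This is the maximum of (4) over $y,y',\lambda$, with $q=w^2$. The pairs with $y'=y+w$ contribute exactly $-\operatorname{dist}(z,I)^2$.

Every other pair has $d=|y-y'|\ge L-w\ge w+\frac12$. Put $v=\lambda y+(1-\lambda)y'$ and $b=\operatorname{dist}(v,I)$. Then $b\le d\min(\lambda,1-\lambda)$, so

$$\lambda(1-\lambda)(d^2-w^2)\ge\tfrac12\min(\lambda,1-\lambda)\,d\,(d-w)\ge b/4.$$

Let $a=|z-v|$ and $\Delta=\min(\operatorname{dist}(z,I),\frac18)$. Since $b\ge\Delta-a$, we obtain

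$$a^2+b/4\ \ge\ a^2+2\Delta b\ \ge\ a^2+2\Delta(\Delta-a)\ \ge\ \Delta^2.$$

Thus such a pair contributes at most $-\Delta^2$. □

Identify $\{0,\dots,N-1\}^k$ with the assignments to $kn$ Boolean variables. Let $[z]$ be a nearest integer point to $z$, reduced modulo $N$. Represent the literal "digit $p$ of coordinate $i$ equals $\beta$" by $U_I(z_i)$, where

$$I=\beta2^p+\big[-\tfrac14,\ 2^p-\tfrac34\big]+\{0,2^{p+1},2\cdot2^{p+1},\dots,N\}.$$

By Lemma 5, this function has three properties:

- **(L1)** It is nonpositive everywhere.
- **(L2)** It vanishes within maximum-norm distance $1/4$ of every assignment satisfying the literal.
- **(L3)** It is at most $-1/64$ whenever $[z]$ falsifies the literal.

**Theorem 1.** *Let $c$ be gradual and fix $k\ge1$. The decision problem associated with Problem 1 is NP-hard for instances with $k$ doors and two actions. Under SETH, there is no $\eta>0$ for which Problem 1 on these instances can be solved in time $\varepsilon^{-k/2+\eta}$ times a polynomial in the input length.*

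*Proof.* Take a CNF formula with $\nu$ clauses, padded to $kn$ variables with $n$ large. Let $T$ be the average over clauses of the maximum of their literal functions. Let

$$W(z)=-\frac1k\sum_i\operatorname{dist}(z_i,[0,N])^2.$$

This is a scaled landscape, since $-\operatorname{dist}(\cdot,[0,N])^2=S_\infty(f_0,f_N;N^2)$. Put

$$\Phi=\frac{T+W}{32N^2},\qquad \zeta=\frac1{2048\,\nu N^2}.$$

We may assume $\zeta\le1/(64k)$. Fix $D$, and let $\rho$ be the largest power of $1/2$ with $K\rho^D\le\zeta/4$ and $K\rho\le1/(64k)$. Lemmas 4 and 1 give, in polynomial time, an instance with $F=\sigma\rho^2(\Phi+\operatorname{err})$. Write $\Delta=\sigma\rho^2\zeta$. We show that the formula is satisfiable if and only if $\max F\ge-\Delta/2$.

($\Rightarrow$) At a satisfying assignment, $T=W=0$ by (L1) and (L2). Lemma 4(a) gives $\max F\ge-\Delta/4$.

($\Leftarrow$) Suppose the formula is unsatisfiable. By (L1) and (L3), $T\le-1/(64\nu)$ everywhere, so $\Phi\le-\zeta$. For $t\in[0,1]^k$, Lemma 4(a) gives $F\le-3\Delta/4$. For any other $t$, some $z_i$ is at distance at least $N$ from $[0,N]$. Then $\Phi\le-1/(32k)$, and Lemma 4(b) gives $F\le-\sigma\rho^2/(64k)\le-\Delta$. Hence $\max F\le-3\Delta/4$.

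This proves NP-hardness. The gap also lets us decide satisfiability by solving Problem 1 with $\varepsilon=\Delta/8$ and evaluating the answer to within $\Delta/8$. Here

$$1/\varepsilon=O\big((\nu N^2)^{1+2/D}\big).$$

Suppose the stated algorithm exists, without loss of generality with $\eta<k/2$, and choose $D\ge2k/\eta$. Up to a polynomial factor, it decides the formula in time

$$N^{(k-2\eta)(1+2/D)}\le N^{k-\eta}=2^{(1-\eta/k)kn}.$$

This contradicts SETH. □

## 4 Stationary Points of the Gradient Method

We now turn to local optimization. The gradient method analyzed by Silva et al. (2019) computes an optimal policy $\pi$ at the current $\theta$ and follows $\nabla F^\pi(\theta)$. We ask how hard it is to find, by any algorithm, a point where this step makes almost no progress.

**Problem 2.** *Given an instance and $\varepsilon>0$ in binary, find a rational $\theta\in[0,1]^k$ and a deterministic policy $\pi$ optimal at $\theta$ such that*

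$$\nabla F^\pi(\theta)\cdot(\theta'-\theta)\le\varepsilon\qquad\text{for all }\theta'\in[0,1]^k.$$

Since $F^\pi\le F$, every local maximizer of $F$ satisfies this inequality with $\varepsilon=0$.

### Drawing Ridges

The reduction needs landscapes whose ridges are specified by a Boolean circuit.

**Lemma 6.** *Let $A\subseteq\{1,\dots,N-1\}^2$ be given by a Boolean circuit, let $\mathbf e$ be a coordinate vector, and let $\Gamma=A+[0,1]\mathbf e$. One can construct in polynomial time a rational $0<\delta\le1/256$ and a scaled landscape $g$ with*

$$\max(g(z),-\delta)=\max\big(-\tfrac14\operatorname{dist}(z,\Gamma)^2,\,-\delta\big)\qquad\text{for all }z\in\mathbb R^2. \tag{5}$$

*Proof.* By symmetry, take $\mathbf e=\mathbf e_1$. Rewrite the circuit using $s$ binary AND and OR gates over literals. Replace literals by their functions, OR by maximum, and AND by average. By (L1)–(L3), the resulting function $T$ is nonpositive, vanishes within maximum-norm distance $1/4$ of $A$, and is at most $-2^{-s}/64$ when $[z]\notin A$.

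Let $I_2=\{0,\dots,N\}$ and $I_1=I_2+[-\frac18,\frac18]$. Define

$$g^\circ(z)=\tfrac12T(z)+\tfrac14U_{I_1}(z_1)+\tfrac14U_{I_2}(z_2),\qquad\delta=2^{-s}/256.$$

We claim that (5) holds for $g^\circ$ and $\Gamma^\circ=A+[-\frac18,\frac18]\mathbf e_1$.

Suppose $g^\circ(z)>-\delta$. All three terms are nonpositive, so $[z]\in A$ and $\operatorname{dist}(z_i,I_i)<\frac18$ for both $i$. Thus $z$ is within maximum-norm distance $1/4$ of a point of $\{0,\dots,N\}^2$. That point lies in $A$, because no point of $A$ has a zero coordinate. Hence $T(z)=0$, and Lemma 5 gives $g^\circ(z)=-\frac14\operatorname{dist}(z,\Gamma^\circ)^2$.

Conversely, suppose $\frac14\operatorname{dist}(z,\Gamma^\circ)^2<\delta$. Then this distance is below $\frac18$, so again $T(z)=0$ and the same equality holds. This proves the claim.

Finally, take the maximum of the four translates of $g^\circ$ by $\frac18\mathbf e_1$, $\frac38\mathbf e_1$, $\frac58\mathbf e_1$ and $\frac78\mathbf e_1$. □

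### One Door and Two Doors

**Theorem 2.** *Let $c$ be a nonzero polynomial with rational coefficients that is convex and nondecreasing on $[0,1]$. Problem 2 is solvable in polynomial time for $k=1$, and is PLS-complete for every $k\ge2$.*

*Proof.* *Upper bounds.* Differentiating $(\mathbf I-\gamma\mathbf P^\pi)^{-1}$ twice gives

$$\Big|\frac{\partial^2F^\pi}{\partial\theta_i^2}\Big|\le\frac{8\max|r|}{(1-\gamma)^3}+\max|c''|.$$

Let $\Lambda\ge1$ be a rational upper bound on the right side, and take a dyadic grid of spacing $\tau\le\varepsilon/(k\Lambda)$.

Suppose that no neighbor $\theta\pm\tau\mathbf e_i$ of a grid point $\theta$ has larger $F$. If $\pi$ is optimal at $\theta$, then no neighbor has larger $F^\pi$ either. The derivative of $F^\pi$ in each feasible coordinate direction is therefore at most $\Lambda\tau/2$, so $(\theta,\pi)$ solves Problem 2. Grid points and their values have polynomial length, which gives membership in PLS. For $k=1$, binary search on the sign of $F(\theta+\tau)-F(\theta)$ finds such a point.

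*The construction.* It suffices to prove hardness for $k=2$, since further doors may be left unused. The cost is gradual, because $c(\theta)\le c(1)\theta<c(1)\omega(\theta)$ on $(0,1)$. Also, $h$ is convex, because $\omega^{-1}$ is convex.

We reduce from the PLS-complete problem ITER (Morioka 2001; Fearnley et al. 2023), in the following form. A circuit computes a map $f$ from $\{1,\dots,N-1\}$ to itself with $f(1)>1$. Call $v$ *active* if $f(v)>v$. The task is to find an active $v$ such that $f(v)$ is not active.

Let $\Gamma_1$ be the union, over active $v$, of the horizontal segments from $(v,v)$ to $(f(v),v)$. Let $\Gamma_2$ be the union, over active $v>1$, of the vertical segments from $(v,1)$ to $(v,v)$. Both sets have the form required by Lemma 6. Let $g_1,g_2$ be the resulting functions. Identity (5) remains true when $\delta$ is decreased, so we use a common $\delta$.

With $a=\delta/(100N^2)$, define

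$$\Phi_0=-\frac\delta2-\frac a2\|z-(1,1)\|^2,\qquad \Phi_j=(1-a)g_j-\frac a2\|z-(2N,2N)\|^2\quad(j=1,2).$$

On $[-N,3N]^2$, each of these quadratic terms has magnitude at most $0.09\,\delta$.

Apply Lemma 4 with $D=1$ to each $\Phi_j/(16N^2)$, obtaining programs $G_j$. Apply Lemma 1 to $\max(G_0,G_1,G_2)$, and set $\varepsilon=\rho^2$. We choose $\rho$ below.

*From a solution to a point of the landscape.* Let $(\theta,\pi)$ be a solution, let $u=\omega(\theta)$, and write $u_i=u_0+\rho t_i$. Take $\ell$ and $j$ from Lemma 1. Then $G_j(u)$ is the largest of the three values, and $\nabla\ell$ is a subgradient of $G_j$ at $u$.

Put $d_i=\partial_i\ell-h'(u_i)$. We have $\partial F^\pi/\partial\theta_i=d_i\,\omega'(\theta_i)$ and $\omega'\ge1-\gamma$. If $d_i>0$, then Lemma 4(c), the convexity of $h$, and $h''(u_0)>0$ give $u_i\le u_0+O(\rho)$. So $\theta_i$ is bounded away from $1$, and testing $\theta_i'=1$ gives $d_i=O(\rho^2)$. The case $d_i<0$ is symmetric. Hence $|d_i|=O(\rho^2)$. Using Lemma 4(c) again, $t$ is within $O(\rho)$ of $[0,1]^2$.

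Define $E_l(t)=\big(G_l(u)-\sum_ih(u_i)\big)/(\sigma\rho^2)$. Then $E_j(t)\ge E_l(t)$ for all $l$. The subgradient inequality and Taylor's theorem give

$$E_j(t')\ge E_j(t)-O(\rho)-O(\|t'-t\|^2)\qquad\text{for }t'\in[-1,2]^2.$$

By Lemma 4(c), each $E_l$ is $O(1)$-Lipschitz on this square. We may therefore replace $t$ by its projection onto $[0,1]^2$, at a loss of $O(\rho)$ in these inequalities. Let $z$ be that projection in scaled coordinates. Using Lemma 4(a) at $z$ and Lemma 4(b) at $z'$, we get

$$\begin{aligned}\Phi_j(z)&\ge\Phi_l(z)-O(N^2\rho)&&\text{for all }l,\\ \Phi_j(z')&\ge\Phi_j(z)-O(N^2\rho)&&\text{for }\|z'-z\|\le N\sqrt\rho.\end{aligned}$$

If $\Phi_j$ has a $1$-Lipschitz gradient on this ball, stepping against the gradient shows that $\|\nabla\Phi_j(z)\|=O(N\sqrt\rho)$. Choose $\rho$ to be a sufficiently small constant multiple of $a^6/N^2$. Then:

- **(S1)** $\Phi_j(z)\ge\Phi_l(z)-a^3$ for all $l$.
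- **(S2)** If $\Phi_j$ has a $1$-Lipschitz gradient within distance $a^3$ of $z$, then $\|\nabla\Phi_j(z)\|\le a^3$.

*Locating the point.* Suppose $j=0$. By (S2), $z$ is within $a^2$ of $(1,1)$, which lies in $\Gamma_1$. Hence $\Phi_1(z)\ge-a^4/4-0.09\,\delta$, while $\Phi_0(z)\le-\delta/2$. This contradicts (S1).

So $j\in\{1,2\}$. Comparison with $\Phi_0$ in (S1) gives $g_j(z)\ge-0.6\,\delta$. By (5), throughout the ball of radius $a^3$ around $z$ we have $g_j=-\frac14\operatorname{dist}(\cdot,\Gamma_j)^2$, and this distance is below $\frac18$. Distinct segments of $\Gamma_j$ are at least $1$ apart, so it is the distance to a single segment, and (S2) applies.

Let $p$ be the point of that segment nearest to $z$. Then

$$\Big\|-\frac{1-a}{2}(z-p)+a\big((2N,2N)-z\big)\Big\|\le a^3.$$

Both coordinates of $(2N,2N)-z$ exceed $1$, so both coordinates of $z-p$ are at least $a$. In particular, $p$ is the right end of its segment if $j=1$, and the top end if $j=2$.

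If $j=2$, then $p=(v,v)$ for an active $v$, and $\Gamma_1$ contains $p+[0,1]\mathbf e_1$. If $j=1$, then $p=(f(v),v)$ for an active $v$; when $f(v)$ is also active, $\Gamma_2$ contains $p+[0,1]\mathbf e_2$. In either situation, the other set $\Gamma_l$ satisfies

$$\operatorname{dist}(z,\Gamma_l)^2\le\|z-p\|^2-a^2.$$

Then $\Phi_l(z)\ge\Phi_j(z)+(1-a)a^2/4$, contradicting (S1).

Therefore $p=(f(v),v)$ with $v$ active and $f(v)$ not active. Rounding $z_2$ recovers the ITER solution $v$. □

## 5 Analysis on Cost Functions

We now give the algorithms that complete the classification. They rest on the way a fixed policy depends on one door.

**Lemma 7.** *Fix a policy $\pi$ and all parameters but one. As a function of the remaining parameter $s\in[0,1]$, the value $J^\pi$ has the form*

$$f(s)=f(0)+\frac{As}{1+Bs},\qquad\text{where}\quad 1-\gamma\le1+B\le\frac1{1-\gamma}.$$

*Proof.* Let $\mathbf Z_s=(\mathbf I-\gamma\mathbf P_s^\pi)^{-1}$ and $\mathbf d=\gamma\xi\pi(a\mid x)(\mathbf e_y-\mathbf e_z)^\top$. The resolvent identity reads

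$$\mathbf Z_s-\mathbf Z_0=s\,\mathbf Z_s\mathbf e_x\mathbf d\,\mathbf Z_0.$$

Multiplying by $\mathbf e_x$ gives $(1+Bs)\mathbf Z_s\mathbf e_x=\mathbf Z_0\mathbf e_x$, with $B=-\mathbf d\mathbf Z_0\mathbf e_x$. The diagonal entries of $\mathbf Z_s$ are discounted visit counts, so they lie in $[1,1/(1-\gamma)]$. Reading off entry $x$ at $s=1$ gives the bounds on $1+B$. Substituting back gives the formula, with $A=(\mu_0\mathbf Z_0\mathbf e_x)(\mathbf d\mathbf Z_0r^\pi)$. □

### Free and All-or-Nothing Costs

**Theorem 3.** *If (1) holds, every instance has an optimal configuration in $\{0,1\}^k$, so it suffices to solve $2^k$ MDPs. If $c$ is free, a single MDP suffices. If $c$ is all-or-nothing and $k$ is part of the input, Problem 1 is NP-hard for a constant $\varepsilon>0$. In that case, under SETH, it cannot be solved in time $2^{(1-\eta)k}$ times a polynomial, for any $\eta>0$.*

*Proof.* With $b=1+B$, Lemma 7 gives

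$$f(s)-f(0)=\big(f(1)-f(0)\big)\frac{bs}{1-s+bs},\qquad0\le\frac{bs}{1-s+bs}\le\omega(s).$$

If $f(1)\le f(0)$, then $f(s)-c(s)\le f(0)$, since (1) implies $c\ge0$. Otherwise, (1) gives

$$f(s)-c(s)\le f(0)+\big(f(1)-f(0)-c(1)\big)\omega(s)\le\max\big(f(0),\,f(1)-c(1)\big).$$

Starting from an optimal configuration and policy, we can thus move the parameters to endpoints one at a time without loss.

If $c$ is free, all endpoints cost nothing. Replace each door action by two actions, one for the open door and one for the closed door. This MDP has value at least that of every configuration in $\{0,1\}^k$. A deterministic optimal policy for it uses at most one version of each door, and so specifies a configuration attaining that value.

If $c$ is all-or-nothing, take a HITTING SET instance with nonempty sets $X_1,\dots,X_\nu\subseteq\{1,\dots,k\}$. Apply Lemma 1 to

$$G=R\sum_{j=1}^{\nu}\max_{i\in X_j}u_i,$$

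where $R>k\,c(1)$ is an integer. By the first part, $\max F=R\nu-c(1)\tau$, where $\tau$ is the minimum size of a hitting set. Any accuracy $\varepsilon<c(1)/3$ determines $\tau$.

HITTING SET is NP-hard. Moreover, under SETH, for every $\eta>0$ there is a bound on the set sizes for which it has no $O(2^{(1-\eta)k})$-time algorithm (Cygan et al. 2016). Both claims follow. □

### Gradual Costs

A gradual cost can make partial openings optimal. Nevertheless, one short list of openings serves every MDP. Let

$$\Theta_m=\Big\{\frac{j^2}{2m^2},\ 1-\frac{j^2}{2m^2}\ :\ j=0,\dots,m\Big\},$$

a set of $2m+1$ points.

**Theorem 4.** *Suppose $|c'|,|c''|\le L$ on $[0,1]$. For every instance and every discount factor,*

$$\max_{\theta\in\Theta_m^k}F(\theta)\ \ge\ \max_{\theta\in[0,1]^k}F(\theta)-\frac{5kL}{2m^2}.$$

*Hence Problem 1 reduces to solving $O\big(1+\sqrt{kL/\varepsilon}\big)^k$ MDPs.*

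*Proof.* It suffices to show that restricting one more coordinate to $\Theta_m$ loses at most $5L/(2m^2)$.

Take a maximizer of $F$ over $\Theta_m^{i-1}\times[0,1]^{k-i+1}$, and a policy optimal there. Let $f$ be the function of Lemma 7 for coordinate $i$. The $i$-th coordinate $s^*$ of the maximizer also maximizes $f-c$. If it is an endpoint, nothing is lost. Otherwise $f'(s^*)=c'(s^*)$, so $|f'(s^*)|\le L$ regardless of the rewards.

Round $s^*$ toward $1/2$ to the next point $s\in\Theta_m$. For some $1\le j\le m$,

$$\min(s,1-s)=\frac{j^2}{2m^2},\qquad|s-s^*|\le\frac j{m^2}.$$

The formula in Lemma 7 gives the exact identity

$$f(s)-f(s^*)=f'(s^*)\Big[(s-s^*)-\frac{B}{1+Bs}(s-s^*)^2\Big].$$

Since $B>-1$, we have $|B/(1+Bs)|\le1/\min(s,1-s)$. The first-order terms of $f$ and $c$ cancel, so the loss is at most

$$L\Big(\frac{2m^2}{j^2}+\frac12\Big)\frac{j^2}{m^4}\le\frac{5L}{2m^2}.$$

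Reoptimizing the policy can only reduce the loss. □

### Modeling Considerations

Every nonzero convex cost is gradual at every discount factor. For concave costs, the class can change with the horizon. Take $c(\theta)=2\theta-\theta^2$ and put $x=1-\theta$. Condition (1) becomes $(1+x)(1-\gamma x)\ge1$ on $[0,1]$, which holds exactly when $\gamma\le1/2$. With this cost, the one-door problem is solved by two MDPs for $\gamma\le1/2$ and is NP-hard for every rational $\gamma>1/2$. More generally, comparing derivatives at $0$ shows that any smooth cost with $c(1)>0$ is gradual once $1/(1-\gamma)>c'(0)/c(1)$.

In the CORRIDOR scenario of Silva et al. (2019), one parameter controls both directions of a door between states $x$ and $y$. Its effect on $\mathbf P^\pi$ is $\theta(\beta_1\mathbf e_x-\beta_2\mathbf e_y)(\mathbf e_y-\mathbf e_x)^\top$, where $\beta_1,\beta_2$ are the probabilities of the two actions. This still has rank one. The Sherman–Morrison formula gives the same expression for $f$ as in Lemma 7, with $B>-1$ because $\mathbf I-\gamma\mathbf P_s^\pi$ is never singular. Theorem 4 therefore covers these two-way doors as well.

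### Algorithmic Considerations

The hardness in Theorem 1 concerns high accuracy, and Theorem 4 shows that this is unavoidable for fixed $k$. Together, they identify the exact exponent of $1/\varepsilon$ under SETH. Similarly, Theorem 2 excludes running times polynomial in $\log(1/\varepsilon)$, unless all of PLS is solvable in polynomial time.

Our hard instances offset the fixed discount factor with large rewards of polynomial bit length. We do not claim the same exponent when both the discount factor and the magnitude of the rewards are bounded. The large rewards do not inflate the objective, however. By Lemma 4(c), $F$ varies by only $O(1)$ over all configurations, so Theorem 1 also holds when accuracy is measured relative to the range of $F$.

## 6 Related Work

The closest work is that of Silva et al. (2019), whose model and parameterization we use. Their hardness result relies on dependencies between transitions, as does that of Wiesemann, Kuhn, and Rustem (2013) for non-rectangular robust MDPs. For parametric MDPs, Junges et al. (2021) prove completeness for the existential theory of the reals with arbitrarily many parameters, and membership in NP with a fixed number. Suilen and Pérez (2026) classify discounted robust MDPs by the dependencies between transition rows; the independent case is solvable in polynomial time. Our feasible sets are independent in this sense, and the difficulty comes from paying a cost once, before planning. On the algorithmic side, Chi et al. (2026) give optimality guarantees for parametric MDPs under Lipschitz assumptions on the value. Theorem 4 needs bounds only on the cost.

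Our results have analogues in low-rank nonconvex optimization. Quadratic programming is NP-hard with one negative eigenvalue (Pardalos and Vavasis 1991), and has an approximation scheme with dependence $\varepsilon^{-k/2}$ for $k$ negative eigenvalues (Vavasis 1992). The idea of hiding a combinatorial problem in the gap between a polyhedral function and a smooth one comes from that literature. Here the polyhedral function must be the value of an MDP, and the smooth function is prescribed.

Approximations of quadratic shapes with logarithmic size appear in Ben-Tal and Nemirovski (2001) and Yarotsky (2017), and for input-convex maxout networks in Hundrieser, Kong, and Schmidt-Hieber (2026). Lemma 2 is a construction of this kind. The common offset in Lemma 3(i) is the device used to write a network as a difference of convex functions (Zhang, Naitzat, and Lim 2018). Simulating OR by choice and AND by chance goes back to Papadimitriou and Tsitsiklis (1987). Lemma 7 is a standard rank-one calculation, related to the line theorem of Dadashi et al. (2019).

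Finally, the planar layout in Theorem 2 follows the embeddings of ITER by Fearnley et al. (2023) and Hollender and Zampetakis (2023). Kontogiannis, Panageas, and Pollatos (2026) prove PLS-completeness for second-order stationary points in fixed dimension. Those results allow general objectives given by circuits or machines. Ours uses only the optimal value of an explicit MDP with two adjustable transitions, minus a fixed cost.

## 7 Conclusion

We classified all smooth cost functions for configurable MDPs with independent two-outcome transitions. Each cost makes the problem an ordinary MDP, a choice among $2^k$ all-or-nothing configurations, or NP-hard with a single door. In the last two cases, enumerating an explicit list of configurations has the optimal exponent under SETH.

We also located the point at which local optimization becomes hard. With linear or quadratic costs, a stationary point of the gradient method can be found in polynomial time for one door, while the problem is PLS-complete for two.

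The corresponding classification for transitions with more than two adjustable outcomes remains open.

## References

Ben-Tal, A., and Nemirovski, A. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26(2).

Chi, Z.; Liu, Y.; Turrini, A.; Zhang, L.; and Jansen, D. N. 2026. PAC approximation and DIRECT optimization for parametric Markov models. arXiv:2608.02184.

Cygan, M.; Dell, H.; Lokshtanov, D.; Marx, D.; Nederlof, J.; Okamoto, Y.; Paturi, R.; Saurabh, S.; and Wahlström, M. 2016. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12(3).

Dadashi, R.; Ali Taïga, A.; Le Roux, N.; Schuurmans, D.; and Bellemare, M. G. 2019. The value function polytope in reinforcement learning. In *ICML*.

Fearnley, J.; Goldberg, P.; Hollender, A.; and Savani, R. 2023. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM* 70(1).

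Givan, R.; Leach, S.; and Dean, T. 2000. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122(1–2).

Hollender, A., and Zampetakis, M. 2023. The computational complexity of finding stationary points in non-convex optimization. In *COLT*.

Hundrieser, S.; Kong, I.; and Schmidt-Hieber, J. 2026. Hyper input convex neural networks for shape constrained learning and optimal transport. Preprint.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2).

Johnson, D. S.; Papadimitriou, C. H.; and Yannakakis, M. 1988. How easy is local search? *Journal of Computer and System Sciences* 37(1).

Junges, S.; Katoen, J.-P.; Pérez, G. A.; and Winkler, T. 2021. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences* 119.

Kontogiannis, A.; Panageas, I.; and Pollatos, V. 2026. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.

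Metelli, A. M.; Mutti, M.; and Restelli, M. 2018. Configurable Markov decision processes. In *ICML*.

Morioka, T. 2001. Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto.

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).

Pardalos, P. M., and Vavasis, S. A. 1991. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1(1).

Puterman, M. 2014. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Silva, R.; Farina, G.; Melo, F. S.; and Veloso, M. 2019. A theoretical and algorithmic analysis of configurable MDPs. In *ICAPS*.

Silva, R.; Melo, F. S.; and Veloso, M. 2018. What if the world were different? Gradient-based exploration for new optimal policies. In *GCAI*.

Suilen, M., and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

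Vavasis, S. A. 1992. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57.

Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Mathematics of Operations Research* 38(1).

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Zhang, L.; Naitzat, G.; and Lim, L.-H. 2018. Tropical geometry of deep neural networks. In *ICML*.
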